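\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\hK}{\widehat K}
\newcommand{\tH}{\widetilde H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\hPsi}{\widehat\Psi}
\DeclareMathOperator{\gm}{gm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Instability of nodal localization for the $hp$-FEM and $hp$-BEM:\\
no Gau\ss--Lobatto points on triangles and simplices}
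\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On tensor product elements, Gau\ss--Lobatto interpolation reduces the polynomial degree from $p+1$ to $p$ with a bound independent of $p$. We prove that no choice of nodes does this for polynomials of total degree $p$ on a simplex of dimension $d\ge2$. For every unisolvent set, every $s\in[0,1]$, and large $p$, the $H^s$-norm of the reduction is at least $c(\log p)^\gamma$ on the triangle, with an absolute $\gamma>0$, and at least $c(\log\log p)^{1/8}$ for $d\ge3$. More generally, a uniformly stable projection from degree $p+1$ to degree $p$ can be interpolatory only at a number of points that falls short of the dimension by a fixed proportion. As a consequence, the nodal vertex patch splitting of overlapping Schwarz theory is not uniformly stable in $p$ on any triangular mesh.
\end{abstract}

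\section{Introduction}

High order finite and boundary element methods on quadrilaterals and hexahedra owe much to the Gau\ss--Lobatto points. One of their most useful properties concerns degree reduction. Multiplication by a vertex shape function raises the degree of a polynomial by one. Interpolation at these points removes the excess, at a cost in $L^2$ and $H^1$ that does not depend on the degree \cite{BM}. Pavarino \cite{Pav} used this to localize $hp$-functions to vertex patches, and Heuer \cite{Heu} carried the construction over to the hypersingular integral operator. F\"uhrer, Melenk, Praetorius, and Rieder \cite{FMPR} identify this step as the one that tied the early theory to tensor product elements. Their optimal preconditioner for triangular meshes rests instead on averaging operators, for which see \cite{SMPZ,KMR}. Many node sets have been designed to play the role of the Gau\ss--Lobatto points on the triangle \cite{CB,Hes,TWV,War}, and one may ask whether any node set has the same stability.

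The present paper shows that none does. Let $\hK$ be a simplex of dimension $d\ge2$, let $\lambda$ be one of its barycentric coordinates, and let $I_p$ be Lagrange interpolation at an arbitrary set that is unisolvent for the space $P^p$ of polynomials of total degree $p$. For $s\in[0,1]$ and large $p$ we prove
\begin{equation}\label{eq:intro}
\sup_{0\ne u\in P^p}\frac{\|I_p(\lambda u)\|_{H^s(\hK)}}{\|u\|_{H^s(\hK)}}\ \ge\ c\,G_d(p),
\qquad
G_d(t):=\begin{cases}(\log t)^\gamma,& d=2,\\ (\log\log t)^{1/8},& d\ge3.\end{cases}
\end{equation}
Here $\gamma>0$ is absolute, and $c>0$ depends only on $\hK$ and $s$. The nodes may cluster or lie outside $\hK$. If one interpolates at only $(1-\varepsilon)\dim P^p$ independent points, with $\varepsilon\ge1/p$ small, the bound holds with $G_d(1/\varepsilon)$. These rates are slow, and we do not claim that they are sharp. They rule out estimates that are uniform in $p$, but say nothing against the use of good nodes at moderate degrees.

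Two kinds of obstructions were known. The classical one is algebraic. The operator $I_p$ agrees on $P^{p+1}$ with the $L^2$-projection exactly when the nodes are those of a Gaussian cubature rule, and such rules are exceptional in several variables by work of Mysovskikh and M\"oller; see \cite[Chapter~3]{DuX}. This concerns the stability constant $1$ only. The second kind concerns two-sided sampling (Marcinkiewicz--Zygmund) inequalities with a minimal number of nodes. Marzo \cite{Mar} excluded them on spheres in $L^q$, $q\neq2$. Recently, Ortega-Cerd\`a \cite{OC} and Wan \cite{Wan} proved that a ball has no Riesz basis of exponentials. Huang \cite{Hua} transferred this to polynomial spaces on a class of domains that includes balls and spheres, and showed that uniformly stable weighted $L^2$-sampling requires a fixed proportion of extra nodes. These are the results closest to ours. They do not give \eqref{eq:intro}, even without a rate, since stability on $P^{p+1}$ is a much weaker hypothesis than a sampling inequality (Remark~\ref{rem:weaker}). On the positive side, stable degree reductions on the triangle exist if they need not interpolate \cite{LZ}, and stable nodal constructions exist for enlarged spaces \cite{Paz}.

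Our proof uses only that the polynomials vanishing at the nodes form an ideal. Up to degree $p+j$, this ideal has the dimension of $j$ layers of orthogonal polynomials. Stability supplies generators that are orthogonal polynomials plus bounded terms of lower degree, and multiplication by polynomials of degree $j$ spreads their leading terms over $2j$ layers. On an interval the two counts are reconciled by the aliasing of each wave with the opposite one. For $d\ge2$, curvature prevents such a pairing from persisting over many scales $j$. The geometric fact behind this, that a sphere meets its translates in null sets, is also the one used in \cite{OC}. For $d=2$ we gain a fixed factor at each scale by means of triangular weights, which play the role of the outer functions of prediction theory \cite{HL}.

The remaining sections are arranged as follows. Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:kernels} studies a smoothing operation on polynomial kernels on the sphere. Section~\ref{sec:sphere} proves the lower bound there (Theorem~\ref{thm:sphere}). Section~\ref{sec:main} contains the main results: the bound for general ideals on the simplex (Theorem~\ref{thm:ideal}), for Lagrange interpolation (Theorem~\ref{thm:lagrange}), and for the nodal Schwarz splitting (Corollary~\ref{cor:schwarz}).

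Throughout, $a\lesssim b$ means $a\le Cb$, where $C$ may depend on $d$ and $s$ but never on the degree or the nodes. If also $b\lesssim a$, we write $a\sim b$.

\section{Nodal localization on simplices}\label{sec:setting}

\subsection{Function spaces}
Let $\hK\subset\mathbb R^d$, $d\ge2$, be the reference simplex, with barycentric coordinates $\lambda_0,\dots,\lambda_d$. Since the labeling is arbitrary, we work with $\lambda:=\lambda_0$. Let $P^p$ be the space of real polynomials of total degree at most $p$, and $P_0^p$ the subspace of those vanishing on $\partial\hK$. For $s\in(0,1)$ we define by real interpolation
\[
H^s(\hK):=[L^2(\hK),H^1(\hK)]_{s,2},\qquad \tH^s(\hK):=[L^2(\hK),H_0^1(\hK)]_{s,2},
\]
and for $s\in\{0,1\}$ we take the end point spaces. We use the interpolation of operator bounds and the inequality $\|u\|_{\tH^s}\lesssim\|u\|_{L^2}^{1-s}\|u\|_{H^1}^s$ for $u\in H_0^1(\hK)$. In particular, $\|u\|_{H^s}+\|\lambda u\|_{H^s}\lesssim\|u\|_{\tH^s}$.

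\subsection{The localization constant}
\begin{definition}
Let $I_p$ be the Lagrange interpolation operator of a subset of $\mathbb R^d$ that is unisolvent for $P^p$, $p\geq d+1$. Its localization constant is
\[
\Lambda_s(I_p):=\sup_{0\ne u\in P_0^p}\frac{\|I_p(\lambda u)\|_{H^s(\hK)}}{\|u\|_{\tH^s(\hK)}}.
\]
\end{definition}
Up to a constant, $\Lambda_s(I_p)$ is a lower bound for the supremum in \eqref{eq:intro} and for the $H^s$-norm of $I_p:P^{p+1}\to P^p$.

\begin{remark}\label{rem:weaker}
Suppose that the nodes $z_k$ lie in $\hK$ and that $A\|u\|_{L^2}^2\le\sum_kw_ku(z_k)^2\le B\|u\|_{L^2}^2$ on $P^p$ with weights $w_k>0$. Since $|\lambda|\le1$, we get $\Lambda_0(I_p)^2\le B/A$. There is no converse, even on $(-1,1)$. Let $\ell_k$ be the monic Legendre polynomials and take as nodes the zeros of $q=(x^2-\tau^2)\ell_{p-1}$ for small $\tau>0$. Then $\|q\|_{L^2}\le\|\ell_{p-1}\|_{L^2}\lesssim\|\ell_{p+1}\|_{L^2}$, so $I_p$ is $L^2$-bounded on $P^{p+1}$ uniformly in $p$ and $\tau$. However, $B/A\to\infty$ as $\tau\to0$ for every choice of weights, because two nodes coalesce.
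\end{remark}

\section{Properties of polynomial kernels on the sphere}\label{sec:kernels}

\subsection{Spherical harmonics}
Let $S\subset\mathbb R^{d+1}$ be the unit sphere with normalized surface measure. Let $\cH_a$ be the space of real spherical harmonics of degree $a$. Its dimension $D_a\sim(a+1)^{d-1}$ increases with $a$. The orthogonal projection $E_a$ onto $\cH_a$ has a kernel $Z_a(x\cdot y)$ with $Z_a(1)=D_a$. We write $\cP$ for the ring of polynomials restricted to $S$, and set $\cP_q:=\bigoplus_{a\le q}\cH_a$ and $\Pi_q:=\sum_{a\ge q}E_a$.

Fix a smooth $w:[0,\infty)\to[0,1]$ with $w=1$ on $[0,0.99]$ and $w=0$ on $[1,\infty)$. For even $j\ge2$ put
\[
\psi_j:=\Big(\sum_lw(l/j)D_l\Big)^{-1}\sum_lw(l/j)Z_l .
\]
We need three known facts.

\begin{proposition}\label{prop:known}
\begin{enumerate}[(i)]
\item {\rm(\cite{Sog})} For $b\ge1$, $f\in\cH_b$, $x\in S$, and $r\ge1/b$, one has $\int_{|x-y|\le r}f(y)^2\,dy\lesssim r\|f\|_{L^2(S)}^2$.
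\item {\rm(\cite[Section~2.6]{DaX})} $|\psi_j(x\cdot y)|+j^{-1}|\nabla_x\psi_j(x\cdot y)|\lesssim(1+j|x-y|)^{-2}$, where $\nabla_x$ is the surface gradient.
\item {\rm(Dougall's formula, \cite[(18.18.22)]{DLMF})} Let $\nu=(d-1)/2$ and write $\frac{Z_b}{D_b}\frac{Z_l}{D_l}=\sum_a\beta_{bl}(a)\frac{Z_a}{D_a}$. Then $\beta_{bl}(a)=0$ unless $g=(a+b+l)/2$ is an integer with $g\ge\max(a,b,l)$, in which case
\[
\beta_{bl}(a)=\frac{a+\nu}{g+\nu}\,\frac{(\nu)_{g-a}(\nu)_{g-b}(\nu)_{g-l}}{(g-a)!\,(g-b)!\,(g-l)!}\,\frac{(2\nu)_g}{(\nu)_g}\,\frac{b!\,l!}{(2\nu)_b(2\nu)_l}.
\]
\end{enumerate}
\end{proposition}

Here $(\nu)_k$ is the rising factorial. Since $(\nu)_k/k!\sim(k+1)^{\nu-1}$, the nonzero coefficients satisfy
\begin{equation}\label{eq:beta}
\beta_{bl}(a)\sim\frac1l\Big(\frac{g-l+1}{n}\Big)^{\nu-1}
\qquad\text{if } a,b\in[0.9n,1.1n],\quad l\ge1,\quad|a-b|\le0.9\,l .
\end{equation}

We consider operators $X$ on $L^2(S)$ with polynomial kernels $X(x,y)$ and identify the two. The trace, Hilbert--Schmidt, and operator norms are $\|X\|_1$, $\|X\|_2$, and $\|X\|$. The blocks of $X$ are $X_{ab}:=E_aXE_b$, and $\diag X:=\sum_aX_{aa}$. We call $X$ \emph{triangular} if $X_{ab}=0$ for $a>b$. For a positive semidefinite operator $W$ on $\cH_a$, let $\gm W:=(\det W)^{1/D_a}$. By Minkowski's determinant inequality, $\gm$ is superadditive and concave.

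A rotation $\rho\in SO(d+1)$ acts by $X^\rho(x,y):=X(\rho x,\rho y)$. This action respects products and blocks. Let $\partial_k$ run through the vector fields $x_i\partial/\partial x_{i'}-x_{i'}\partial/\partial x_i$, $i<i'$, so that $\Delta=\sum_k\partial_k^2$ is the Laplace--Beltrami operator.

\begin{definition}[frequency and slope]
A kernel $X$ has frequency $\omega\ge0$ if $-\sum_k(\partial_k^x+\partial_k^y)^2X=\omega^2X$. Every kernel is the orthogonal sum of components that lie in a single block $(a,b)$ and have a single frequency $\omega$. The slope of such a component is $(|a-b|+1)/(\omega+1)$.
\end{definition}

If all frequencies of $X$ are at most $\Omega$, then integration along a one-parameter group gives
\begin{equation}\label{eq:bernstein}
\|X^\rho-X\|_2\lesssim\Omega\,\|\rho-I\|\,\|X\|_2 .
\end{equation}

\subsection{Smoothing}
For the rest of this section we assume
\begin{equation}\label{eq:standing}
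R_*\le R\le n^{1/3},\qquad j=2\lfloor n/(2R)\rfloor,\qquad|b-n|\le n/20,
\end{equation}
where $R_*$ is a large constant depending only on $d$. Define
\[
(\Psi X)(x,y):=\psi_j(x\cdot y)\,X(x,y).
\]
By the addition theorem, $\psi_j(x\cdot y)=\sum_kq_k(x)q_k(y)$ with $q_k\in\cP_j$ and $\sum_kq_k^2=1$. In terms of multiplication operators,
\begin{equation}\label{eq:kraus}
\Psi X=\sum_kq_kXq_k .
\end{equation}
Thus $\Psi$ preserves traces and positive semidefiniteness, and it changes each block index by at most $j$. It commutes with rotations and so preserves frequencies. Applying \eqref{eq:kraus} to operators of rank one shows $\|\Psi X\|_1\le\|X\|_1$.

\begin{lemma}\label{lem:smoothing}
\begin{enumerate}[(a)]
\item If $X=XE_b$, then $\iint(1+j|x-y|)^{-2}X(x,y)^2\,dx\,dy\lesssim j^{-1}\|X\|_2^2$. In particular, $\|\Psi X\|_2\lesssim j^{-1/2}\|X\|_2$.
\item If $X=XP$ with an orthogonal projection $P$, then $\|(\Psi X)B\|_2\le\|X\|_2\|B^*(\Psi P)B\|^{1/2}$ for every $B$.
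\item We have $\Psi E_b=\sum_ac_{ab}E_a$ with $c_{ab}\ge0$ and $\sum_aD_ac_{ab}=D_b$. For every $X$ and every block diagonal $W\ge0$,
\[
\frac{\tr(\Psi X)_{aa}}{D_a}=\sum_bc_{ab}\frac{\tr X_{bb}}{D_b},\qquad\gm(\Psi W)_{aa}\ge\sum_bc_{ab}\gm W_{bb}.
\]
\item If $|a-n|\le0.8j$, then $c_{an}\gtrsim1/j$. If $d=2$, then $c_{ab}\le0.7/j$ for all $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Proposition~\ref{prop:known}(i) to $X(x,\cdot)$ with $r=2^k/j$, sum over $k\ge0$, and use (ii).

(b) By \eqref{eq:kraus}, $(\Psi X)B$ is the product of the row $(q_kX)_k$ and the column $(Pq_kB)_k$. The row has Hilbert--Schmidt norm $\|X\|_2$, and the column has operator norm $\|B^*(\Psi P)B\|^{1/2}$.

(c) The operator $\Psi E_b$ is rotation invariant, positive semidefinite, and has trace $D_b$. The trace formula follows from $\tr(E_a\Psi X)=\tr(X\Psi E_a)$, which also gives $D_ac_{ab}=D_bc_{ba}$. If $c_{ab}>0$, the map $W_{bb}\mapsto c_{ab}^{-1}(\Psi W_{bb})_{aa}$ is positive, maps $E_b$ to $E_a$, and preserves the normalized trace. So the eigenvalues of the image arise from those of $W_{bb}$ through a stochastic matrix with equal column sums. By concavity of the logarithm, the map does not decrease $\gm$. Now sum over $b$.

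(d) We have
\[
c_{ab}=\Big(\sum_lw(l/j)D_l\Big)^{-1}\frac{D_b}{D_a}\sum_lw(l/j)D_l\,\beta_{bl}(a).
\]
For the lower bound, keep the terms with $0.9j\le l\le0.99j$ and use \eqref{eq:beta}.

Let $d=2$, $\alpha_k:=(1/2)_k/k!$, and $m:=|a-b|$. The sequence $(k+1/4)\alpha_k^2$ increases to $1/\pi$. Hence, for $l\in\{m,m+2,\dots\}$ with $l<j$,
\[
\frac{D_b}{D_a}D_l\beta_{bl}(a)=(2l+1)\frac{2b+1}{2g+1}\frac{\alpha_{g-l}}{\alpha_g}\alpha_{g-a}\alpha_{g-b}
\le\Big(1+\frac CR\Big)\frac4\pi\,\frac{l+1/2}{\sqrt{(l+1/2)^2-m^2}} .
\]
The last fraction decreases in $l$, and its first value is $O(\sqrt j)$. By comparison with an integral, its other values sum to at most $j/2$. Since $\sum_lw(l/j)D_l\ge(0.99j)^2$, we get $jc_{ab}\le0.65+O(R^{-1}+j^{-1/2})$.
\end{proof}

\subsection{Components of small slope}
Smoothing nearly annihilates components of small slope. This is where $d\ge2$ is used.

\begin{lemma}\label{lem:slope}
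Let $X=XE_b$.
\begin{enumerate}[(a)]
\item If all slopes of $X$ are at most $R^{-4d-2}$, then $\|\Psi X\|_2\lesssim R^{-1}j^{-1/2}\|X\|_2$.
\item Let $d=2$ and $1\le L\le R$. If all frequencies of $X$ are at most $n+1$ and all slopes are at most $1/(RL^4)$, then $\|\Psi X\|_2\lesssim L^{-1}j^{-1/2}\|X\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By orthogonality we may assume that $X\ne0$ has a single frequency $\omega$. Let $1\le L\le R$, and let all slopes be at most $\delta\le1/(RL^2)$. Put $\delta':=\delta$ if $\omega\le n+1$, and $\delta':=\delta^{1/2}$ otherwise. We show
\begin{equation}\label{eq:slope}
j\,\|\Psi X\|_2^2\lesssim\big(L^{-2}+L^dR^{d-1}\delta'\big)\|X\|_2^2 .
\end{equation}
This gives (b) directly, and (a) with $L=R$. By Lemma~\ref{lem:smoothing}(a) we may assume that $L$ exceeds any fixed constant.

Note that $\omega+1\ge1/\delta$. The row indices of $X$ lie in the set $\mathcal N:=\{a:|a-b|+1\le\delta(\omega+1)\}$, which has $O(\delta\omega)$ elements. A nonzero component satisfies $\omega\le a+b+d$. Hence $\omega\lesssim n$ and $\mathcal N\subset[0.9n,1.1n]$.

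\emph{1.~step (reduction to rotated diagonals):} Let $r:=L/j\le1$. By Proposition~\ref{prop:known}(ii) and Lemma~\ref{lem:smoothing}(a), the region $|x-y|>r$ contributes $O(L^{-2})\|X\|_2^2$ to the left-hand side of \eqref{eq:slope}. For the remaining region we claim
\begin{equation}\label{eq:average}
\iint_{|x-y|\le r}X(x,y)^2\,dx\,dy\lesssim r^d\sup_{\|\rho-I\|\le3r}\int_SX(x,\rho x)^2\,dx .
\end{equation}
Let $\mathcal B_r:=\{\rho:\|\rho-I\|\le r\}$, fix $x$, and let $\theta_r$ be the density of the image of Haar measure on $\mathcal B_r$ under $\rho\mapsto\rho x$. It has integral $|\mathcal B_r|$ and is supported in the cap $|x-y|\le r$. Any point $y'$ of this cap is mapped to any other point $y$ of it by a rotation in $\mathcal B_{2r}$. Therefore $\theta_{3r}(y)\ge\theta_r(y')$, and averaging over $y'$ gives $\theta_{3r}\gtrsim|\mathcal B_r|r^{-d}$ on the cap. Integrating $X(x,\rho x)^2$ over $S\times\mathcal B_{3r}$ and using $|\mathcal B_{3r}|\lesssim|\mathcal B_r|$ proves \eqref{eq:average}.

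Since $jr^dD_b\sim L^dR^{d-1}$, it remains to show
\begin{equation}\label{eq:diagonal}
\int_SX(x,\rho x)^2\,dx\lesssim D_b\,\delta'\|X\|_2^2\qquad\text{for }\rho\in\mathcal B_{3r}.
\end{equation}

\emph{2.~step (the rotation hardly changes the frequency):} Write $\rho=e^A$ with $A$ skew and $\|A\|\lesssim r$, and let $\partial_A$ be the associated vector field. The kernel $X(x,\rho y)=(\exp(\partial_A^y)X)(x,y)$ has the same block indices and norm as $X$. On kernels with column index $b$ we have $\|\partial^y_A\|\lesssim nr\lesssim LR$.

The operator $\partial_A^y$ changes frequencies by $O(1)$. Indeed, the map $A\otimes X\mapsto\partial_A^yX$ commutes with rotations. Tensoring an irreducible representation with the adjoint one changes the highest weight by a root or not at all, and the frequency equals the length of the highest weight up to $O(1)$.

Split $X(x,\rho y)=X'+X''$, where $X'$ collects the frequencies in $[\omega/2,3\omega/2]$. Only terms of order $k\ge c\omega$ in the exponential series contribute to $X''$. Since $\omega+1\ge1/\delta\ge RL^2$ and $L$ is large,
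\[
\|X''\|_2\le\sum_{k\ge c\omega}\frac{(CLR)^k}{k!}\|X\|_2\le e^{eCLR-c\omega}\|X\|_2\lesssim\delta\|X\|_2 .
\]
Since $X''(x,x)^2\le D_b\int X''(x,y)^2dy$, this part satisfies \eqref{eq:diagonal}.

\emph{3.~step (restriction to the diagonal):} Let $f\in\cH_l$ have norm one, and regard it as a multiplication operator. Then $\int X'(x,x)f(x)\,dx$ is the Hilbert--Schmidt inner product of $X'$ with $\sum_{a\in\mathcal N}E_afE_b$. The latter kernel has frequency $\omega_l:=\sqrt{l(l+d-1)}$, and
\[
\|E_afE_b\|_2^2=\iint Z_a(x\cdot y)Z_b(x\cdot y)f(x)f(y)\,dx\,dy=D_b\,\beta_{bl}(a)
\]
by the Funk--Hecke formula. Different $l$ involve orthogonal parts of $X'$. Hence
\[
\int_SX'(x,x)^2\,dx\le D_b\|X\|_2^2\max_{\omega/2\le\omega_l\le3\omega/2}\ \sum_{a\in\mathcal N}\beta_{bl}(a).
\]
In this maximum $l\sim\omega$, so \eqref{eq:beta} applies. As $\nu\ge1/2$, the nonzero terms satisfy $\beta_{bl}(a)\lesssim l^{-1}(n/(g-l+1))^{1/2}$. If $l\le1.6n$, then $g-l\gtrsim n$ and the sum is $O(\delta)$. This is always the case if $\omega\le n+1$. If $l>1.6n$, we use that the numbers $g-l$ are distinct nonnegative integers. The sum is then $O(l^{-1}(n\,\#\mathcal N)^{1/2})=O(\delta^{1/2})$. This proves \eqref{eq:diagonal}.
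\end{proof}

\subsection{Triangular kernels}
Smoothing nearly preserves triangularity, except for components whose slope lies in a window around $1/R$.

\begin{proposition}\label{prop:triangular}
Let $1\le L\le R$ and $0\le h\le n/20$. Let $Y$ be triangular with $YE_b=0$ for $|b-n|>h$. Put $\delta:=R^{-4d-2}$; if $d=2$ and all frequencies of $Y$ are at most $n+1$, one may instead take $\delta:=1/(RL^4)$. Let $Y^{\rm mid}$ be the part of $Y$ with slopes in $(\delta,L/R)$. Then there is a triangular $Y'$, with $Y'E_b=0$ for $|b-n|>h+j$, such that $\diag Y'=\diag\Psi(\diag Y)$ and
\[
\|\Psi Y-Y'\|_2\lesssim\Big(\frac{h+1}j\Big)^{1/2}\big(L^{-1}\|Y\|_2+\|Y^{\rm mid}\|_2\big).
\]
\end{proposition}

\begin{proof}
Let $U_\ge$ and $U_>$ retain the blocks with $a\ge b$ and $a>b$, respectively. Define
\[
Y':=\Psi Y-U_\ge\Psi(Y-\diag Y)-U_>\Psi(\diag Y).
\]
This kernel has the stated structure. By the Cauchy--Schwarz inequality over $b$, it suffices to bound the two subtracted terms by $Cj^{-1/2}(L^{-1}\|Y\|_2+\|Y^{\rm mid}\|_2)$ when $Y=YE_b$. For slopes up to $\delta$ this is Lemma~\ref{lem:slope}, and for $Y^{\rm mid}$ it is Lemma~\ref{lem:smoothing}(a). We may therefore assume that $Y$ has a single frequency $\omega$ and slopes at least $L/R$.

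The operator $\cD:=\Delta_y-\Delta_x$ acts on the block $(a,b)$ as the scalar $(a-b)(a+b+d-1)$. We have $\partial_k^y\psi_j=-\partial_k^x\psi_j$ and $\Delta_x\psi_j=\Delta_y\psi_j$, so
\[
\cD\Psi X-\Psi\cD X=-2\sum_k(\partial_k^x\psi_j)\,(\partial_k^x+\partial_k^y)X .
\]
Let $X=XE_b$ have frequency $\omega$. The kernels $(\partial_k^x+\partial_k^y)X$ have column index $b$, and their squared norms sum to $\omega^2\|X\|_2^2$. By Proposition~\ref{prop:known}(ii) and Lemma~\ref{lem:smoothing}(a),
\begin{equation}\label{eq:commutator}
\|\cD\Psi X-\Psi\cD X\|_2\lesssim j^{1/2}\omega\|X\|_2 .
\end{equation}
We use the following estimate from \cite{DK}. If $\cD_\pm$ are symmetric with $\cD_+\ge t+\sigma$ and $\cD_-\le t$ for some $\sigma>0$, and if $\cD_+T-T\cD_-=G$, then $\|T\|\le\|G\|/\sigma$. It follows from $T=\int_0^\infty e^{-\tau\cD_+}Ge^{\tau\cD_-}d\tau$.

On the components of $Y-\diag Y$ we have $b-a\ge(\omega+1)L/(2R)$, hence $\cD\le-b(\omega+1)L/(2R)$. On the range of $U_\ge$ we have $\cD\ge0$. If $\diag Y\ne0$, then $(\omega+1)L/R\le1$. On $\diag Y$ we have $\cD=0$, while $\cD\ge n$ on the blocks that occur in $U_>\Psi(\diag Y)$. In both cases the gap is $\sigma\gtrsim n(\omega+1)L/R\sim j(\omega+1)L$. Taking for $T$ the corresponding restriction of $U_\ge\Psi$ or $U_>\Psi$, we obtain $\|T\|\lesssim j^{-1/2}L^{-1}$ from \eqref{eq:commutator}.
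\end{proof}

\section{Lower bounds on the sphere}\label{sec:sphere}

Recall the function $G_d$ from \eqref{eq:intro}. The exponent $\gamma$ is determined in Section~\ref{sec:two}.

\begin{theorem}\label{thm:sphere}
For $d\ge2$ and $c_0>0$ there are $c,\varepsilon_0>0$ such that the following holds for $1/n\le\varepsilon\le\varepsilon_0$. Let $\cJ\subset\cP$ be an ideal with $\dim(\cJ\cap\cP_n)\le\varepsilon\dim\cP_n$. Let $F=FE_n$ have its range in $\cJ\cap\cP_n$, and assume
\[
0\le F_{nn}\le E_n,\qquad\gm(F_{nn}+\varepsilon E_n)\ge c_0 .
\]
Then $\|\Pi_{n/2}F\|_2\ge c\,G_d(1/\varepsilon)\,D_n^{1/2}$.
\end{theorem}

In the proof we write
\[
D:=D_n,\qquad X_0:=\Pi_{n/2}F,\qquad\Lambda:=\max\big(1,\|X_0\|_2D^{-1/2}\big).
\]
The kernel $X_0$ is triangular. Since $\varepsilon_0$ may be decreased, it suffices to show $\Lambda\ge cG_d(1/\varepsilon)$. The size of the ideal enters through one count. If $R$ and $j$ satisfy \eqref{eq:standing}, $R\le\varepsilon^{-1/3}$, and $h\le1.01j$, then
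\begin{equation}\label{eq:count}
\dim(\cJ\cap\cP_{n+h})\le\varepsilon(n+1)D+hD_{n+h}\le1.1\,jD .
\end{equation}

\subsection{One smoothing step}
\begin{proof}[Proof of Theorem~\ref{thm:sphere} for $d\ge3$]
Let $N:=\lfloor c_*\log\log(1/\varepsilon)\rfloor$ and $R_k:=\exp((8d+4)^{N+k})$ for $k=1,\dots,N$. For small $c_*$ and $\varepsilon_0$ we have $\max(N,R_*)\le R_k\le\varepsilon^{-1/3}$. The windows $(R_k^{-4d-2},R_k^{-1/2})$ are disjoint. So for one $R=R_k$, the kernel $Y:=X_0+\varepsilon E_n$ satisfies $\|Y^{\rm mid}\|_2^2\le\|Y\|_2^2/N$. Proposition~\ref{prop:triangular} with $L=R^{1/2}$ and Lemma~\ref{lem:smoothing}(a) give a triangular $Y'$ with
\[
\|j\Psi X_0-jY'\|_2^2\lesssim\Lambda^2jD/N,\qquad\|jY'\|_2^2\lesssim\Lambda^2jD .
\]

Let $A$ be the compression of $jY'$ to $V:=\bigoplus_{|a-n|\le0.8j}\cH_a$, a space of dimension $M\ge1.5jD$. By Lemma~\ref{lem:smoothing}(c),(d), $\gm A_{aa}\ge jc_{an}c_0\gtrsim c_0$. Since $A$ is triangular, $|\det A|^{1/M}\gtrsim c_0$.

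The compression of $\Psi X_0$ to $V$ equals that of $\Psi F$. By \eqref{eq:kraus}, the range of $\Psi F$ lies in $\cJ\cap\cP_{n+j}$. By \eqref{eq:count}, its rank is at most $3M/4$. Hence the squares of the $\lceil M/4\rceil$ smallest singular values of $A$ sum to $O(\Lambda^2M/N)$. Multiply these squares by $N$, leave the others unchanged, and apply the arithmetic--geometric mean inequality. This gives $N^{1/4}|\det A|^{2/M}\lesssim\Lambda^2$, that is, $\Lambda\gtrsim c_0N^{1/8}$.
\end{proof}

\subsection{Iterated smoothing in two dimensions}\label{sec:two}
For $d=2$ we smooth repeatedly. After each step we multiply by a triangular weight that enlarges the diagonal while the Hilbert--Schmidt bound is retained.

\begin{lemma}\label{lem:cholesky}
Let $V$ be a finite sum of spaces $\cH_a$. Let $\Sigma$ and $W$ be symmetric operators on $V$ with spectra in $[1/\kappa,\kappa]$, where $\kappa\ge2$ and $W$ is block diagonal. There is a unique triangular $B$ on $V$ such that $B^*\Sigma B=I$ and $W\diag B$ is symmetric positive definite. It satisfies
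\begin{equation}\label{eq:detB}
|\det B_{aa}|^{1/D_a}\ge(\tr\Sigma_{aa}/D_a)^{-1/2}.
\end{equation}
The map $(\Sigma,W)\mapsto B$ is Lipschitz for $\|\cdot\|_2$ with constant $\kappa^C$, where $C$ is absolute.
\end{lemma}

\begin{proof}
The conditions say that $T:=WB$ is the block Cholesky factor of $G:=W\Sigma^{-1}W$. That is, $TT^*=G$, and $T$ is triangular with symmetric positive definite diagonal blocks. This factor exists, is unique, and depends smoothly on $G$. From $\Sigma=B^{-*}B^{-1}$ we get $\Sigma_{aa}\ge B_{aa}^{-*}B_{aa}^{-1}$, which implies \eqref{eq:detB}.

For a variation $\dot G$, the operator $U:=T^{-1}\dot T$ is triangular and $U+U^*=T^{-1}\dot GT^{-*}$. This bounds the off-diagonal blocks of $U$. On the diagonal the left-hand side is $T_{aa}^{-1}\dot T_{aa}+\dot T_{aa}T_{aa}^{-1}$. In an eigenbasis of $T_{aa}$, each entry of $\dot T_{aa}$ is here multiplied by at least $2/\|T\|$. Hence $\|\dot T\|_2\le\kappa^C\|\dot G\|_2$. The admissible pairs $(\Sigma,W)$ form a convex set, so the Lipschitz bound follows.
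\end{proof}

We also need an average over small rotations. Let $m=\lfloor n/6\rfloor$, and let $\chi_m=\sin((2m+1)\phi/2)/\sin(\phi/2)$ be the character of $SO(3)$ of degree $m$, where $\phi\in[0,\pi]$ is the rotation angle. Let $\mu$ be the probability measure with density proportional to $\chi_m^6$, and set $\cA X:=\int X^\rho\,d\mu(\rho)$. Since $\chi_m^6$ is a combination of characters of degree at most $n$, all frequencies of $\cA X$ are at most $n+1$. Haar measure has density proportional to $\sin^2(\phi/2)$ in $\phi$, which gives $\int\|\rho-I\|\,d\mu\lesssim1/n$. So $\cA^k$ is the average with respect to a probability measure $\mu_k$ with
\begin{equation}\label{eq:mu}
\int\|\rho-I\|\,d\mu_k(\rho)\lesssim k/n .
\end{equation}
The map $\cA$ commutes with $\Psi$ and with taking blocks. It increases none of our norms, and it does not decrease $\gm$ on positive semidefinite blocks.

\begin{proof}[Proof of Theorem~\ref{thm:sphere} for $d=2$]
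\emph{1.~step (parameters):} Let $C_*\ge2$ be an absolute constant, to be fixed in the fifth step. The implied constants below do not depend on it. Put
\[
N:=\lfloor c_*\log\log(1/\varepsilon)\rfloor,\quad L:=C_*^N,\quad Q:=\lceil L^2\rceil,\quad r_N:=L^{5Q},\quad r_i:=r_{i+1}^{22}\ \ (0\le i<N).
\]
Since $\log r_0$ grows only exponentially in $N$, we can choose $c_*>0$, depending only on $C_*$, such that $r_0\le1/\varepsilon\le n$. For small $\varepsilon_0$, the number $N$ is as large as we wish.

We will select $R_i\in[r_i,r_i^2]$ for $i=1,\dots,N$. Set $j_0:=1$, $h_0:=0$, and
\[
j_i:=2\lfloor n/(2R_i)\rfloor,\qquad h_i:=j_1+\dots+j_i\qquad(i\geq1).
\]
Then $h_i\le1.01j_i$, and
\begin{equation}\label{eq:separation}
j_i\le nR_{i+1}^{-11}\qquad(0\le i<N).
\end{equation}
Define $V_i:=\bigoplus_{|a-n|\le h_i}\cH_a$ and the normalized norms $\|X\|_{q,i}:=(j_iD)^{-1/q}\|X\|_q$, $q=1,2$. If $X$ vanishes on $V_i^\perp$, then $\|X\|_{1,i}\lesssim\|X\|_{2,i}$.

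We construct kernels $X_i$ and $Y_i$, $0\le i\le N$, that vanish on $V_i^\perp$ and have the following properties.
\begin{enumerate}[(I)]
\item The range of $X_i$ lies in $\Pi_{n/2+h_i}(\cJ\cap\cP_{n+h_i})$, and $\|X_i\|_{2,i}\le\Lambda$.
\item $Y_i$ is triangular with frequencies at most $n+1$, and
\[
\|Y_i\|_{2,i}\le2C_*^i\Lambda,\qquad\|\cA^{i+1}X_i-Y_i\|_{1,i}\le C_*^i\Lambda/L .
\]
\item $W_i:=\diag Y_i$ is positive semidefinite, $\|W_i\|\le2C_*^i$, and
\[
m_i:=\frac1{j_iD}\sum_aD_a\gm(W_i)_{aa}\ge c_0(10/9)^{i/2}.
\]
\end{enumerate}
For $i=0$ take $Y_0:=\cA(X_0+\varepsilon E_n)$. Suppose now that $X_i$ and $Y_i$ are given and $i<N$.

\emph{2.~step (choice of the scale):} For $R=r_{i+1}L^{5k}$, $k=1,\dots,Q$, the windows $(1/(RL^4),L/R)$ are disjoint. Choose $R=R_{i+1}$ among these values such that $\|Y_i^{\rm mid}\|_2\le\|Y_i\|_2/L$. Let $j:=j_{i+1}$, let $\Psi$ be the corresponding smoothing, and put $\hPsi:=(j/j_i)\Psi$. If $X$ vanishes on $V_i^\perp$, then
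\begin{equation}\label{eq:hPsi}
\|\hPsi X\|_{1,i+1}\le\|X\|_{1,i},\qquad\|\hPsi X\|_{2,i+1}\lesssim\|X\|_{2,i}.
\end{equation}
The second bound follows from Lemma~\ref{lem:smoothing}(a) and the Cauchy--Schwarz inequality over $b$. By Lemma~\ref{lem:smoothing}(d), $\hPsi$ maps the projection onto $V_i$ to an operator of norm at most $3$.

Apply Proposition~\ref{prop:triangular} to $Y_i$, multiply the result by $j/j_i$, and add $L^{-1}I$, where $I$ is the identity of $V_{i+1}$. We obtain a triangular $Y'$ with
\begin{equation}\label{eq:Yprime}
\|\hPsi Y_i-Y'\|_{2,i+1}\lesssim C_*^i\Lambda/L,\qquad W:=\diag Y'=\diag\hPsi W_i+L^{-1}I .
\end{equation}
Here $W\ge L^{-1}I$ and $\|W\|\lesssim C_*^i$. By Lemma~\ref{lem:smoothing}(c),
\begin{equation}\label{eq:mass}
\frac1{jD}\sum_aD_a\gm W_{aa}\ge m_i .
\end{equation}

\emph{3.~step (the gain):} Let $P$ be the orthogonal projection onto $(\ker X_i)^\perp\subset V_i$. Its rank is at most $1.1j_iD$. This follows from (I) and \eqref{eq:count} if $i\ge1$, and is trivial if $i=0$. On $V_{i+1}$ define
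\[
\Sigma:=\hPsi P+0.1\,I .
\]
Its spectrum lies in $[0.1,4]$. By Lemma~\ref{lem:smoothing}(c),(d),
\[
\frac{\tr\Sigma_{aa}}{D_a}\le\frac{0.7}{j_i}\cdot\frac{1.1\,j_iD}{D_{n-h_i}}+0.1\le0.9 .
\]
Let $B$ be given by Lemma~\ref{lem:cholesky} for $(\Sigma,W)$, so that $\|B\|\le\sqrt{10}$. With $\Pi:=\Pi_{n/2+h_{i+1}}$, set
\[
X_{i+1}:=\Pi(\hPsi X_i)B,\qquad Y_{i+1}:=\cA(\Pi Y'B).
\]
The range condition in (I) follows from \eqref{eq:kraus}, because $\cJ$ is an ideal and $\Pi q_k\Pi_{n/2+h_i}=\Pi q_k$. Since $X_i=X_iP$ and $B^*(\hPsi P)B\le I$, Lemma~\ref{lem:smoothing}(b) gives $\|X_{i+1}\|_{2,i+1}\le\|X_i\|_{2,i}$. This proves (I).

The kernel $Y_{i+1}$ is triangular with frequencies at most $n+1$, and $W_{i+1}=\cA(W\diag B)\ge0$. By \eqref{eq:detB} and \eqref{eq:mass},
\[
m_{i+1}\ge(10/9)^{1/2}m_i .
\]
Moreover, $\|W_{i+1}\|\lesssim C_*^i$ and $\|Y_{i+1}\|_{2,i+1}\lesssim C_*^i\Lambda$.

\emph{4.~step ($B$ is nearly invariant under small rotations):} Let $T$ be either $P$ or $W_i$. Then $\|T\|_{2,i}\lesssim L$, and the nonzero blocks of $T$ satisfy $|a-b|\le2h_i$. Hence the components of $T$ with frequency above $\Omega:=(2h_i+1)R^{10}$ have slope at most $R^{-10}$. We apply Lemma~\ref{lem:slope}(a) to them, one column index at a time, and \eqref{eq:bernstein} and \eqref{eq:hPsi} to the others. This gives
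\[
\|(\hPsi T)^\rho-\hPsi T\|_{2,i+1}\lesssim L\big(R^{-1}+\Omega\|\rho-I\|\big).
\]
The same bound therefore holds for $\Sigma^\rho-\Sigma$ and $W^\rho-W$. By \eqref{eq:separation}, $\Omega\lesssim n/R$. By uniqueness, $B^\rho$ is the operator that Lemma~\ref{lem:cholesky} assigns to $(\Sigma^\rho,W^\rho)$. The Lipschitz bound and \eqref{eq:mu} show that the integral below is $O(L^CN/R)$ with an absolute $C$. Since $R\ge L^{5Q}$, we get for large $N$
\begin{equation}\label{eq:invariant}
\int\|B^\rho-B\|_{2,i+1}\,d\mu_{i+1}(\rho)\le1/L .
\end{equation}

\emph{5.~step (the error):} We have $\cA^{i+2}X_{i+1}-Y_{i+1}=\cA\big(\Pi(T_1+T_2+T_3)\big)$ with
\[
T_1=\int(\hPsi X_i)^\rho(B^\rho-B)\,d\mu_{i+1}(\rho),\qquad T_2=\hPsi(\cA^{i+1}X_i-Y_i)\,B,\qquad T_3=(\hPsi Y_i-Y')B .
\]
From $\|XY\|_1\le\|X\|_2\|Y\|_2$, \eqref{eq:hPsi}, and \eqref{eq:invariant} we get $\|T_1\|_{1,i+1}\lesssim\Lambda/L$. By (II), \eqref{eq:hPsi}, and \eqref{eq:Yprime}, we have $\|T_2\|_{1,i+1}+\|T_3\|_{1,i+1}\lesssim C_*^i\Lambda/L$. If $C_*$ is large compared with the implied constants here and at the end of the third step, then (II) and (III) hold for $i+1$. This completes the construction.

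\emph{6.~step (conclusion):} By the arithmetic--geometric mean inequality and (I)--(III),
\[
c_0(10/9)^{N/2}\le m_N\le\frac{\tr Y_N}{j_ND}\le\|X_N\|_{1,N}+C_*^N\Lambda/L\lesssim\Lambda .
\]
This is the assertion with $\gamma:=\tfrac12c_*\log(10/9)$.
\end{proof}

\section{Lower bounds on simplices}\label{sec:main}

\subsection{Degree reduction modulo an ideal}

\begin{theorem}\label{thm:ideal}
Let $d\ge2$ and $s\in[0,1]$. There are $c,\varepsilon_0>0$, depending only on $d$ and $s$, such that the following holds for $1/p\le\varepsilon\le\varepsilon_0$. Let $\cI$ be an ideal of real polynomials on $\mathbb R^d$ with $\dim(\cI\cap P^p)\le\varepsilon\dim P^p$. Suppose that for every $u\in P_0^p$ there is $v\in P^p$ with
\[
\lambda u-v\in\cI,\qquad\|v\|_{H^s(\hK)}\le\Lambda\|u\|_{\tH^s(\hK)} .
\]
Then $\Lambda\ge c\,G_d(1/\varepsilon)$.
\end{theorem}

\begin{proof}
\emph{1.~step (lifting to the sphere):} Let $\Phi:S\to\hK$ map $x=(x_0,\dots,x_d)$ to the point with barycentric coordinates $x_i^2$, and let $z:=x_0x_1\cdots x_d$. Then $\int_{\hK}v=C_d\int_S|z|\,v\circ\Phi$. Splitting by parity in each variable gives the orthogonal decomposition
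\[
\cP_q=\bigoplus_{\alpha\in\{0,1\}^{d+1}}x^\alpha\,\big(P^{\lfloor(q-|\alpha|)/2\rfloor}\circ\Phi\big).
\]
The space $\cJ:=\bigoplus_\alpha x^\alpha(\cI\circ\Phi)$ is an ideal of $\cP$. Put $n:=2p+4d+6$ and $m:=2p-2d-2$. Then
\[
\dim(\cJ\cap\cP_n)\le2^{d+1}\big(\dim(\cI\cap P^p)+\dim P^{n/2}-\dim P^p\big)\le\varepsilon'\dim\cP_n
\]
with $\varepsilon':=C\varepsilon\ge1/n$.

Let $\cH_a^\alpha$ be the part of $\cH_a$ of parity $\alpha$. For even $a\geq d+1$, it is trivial if $|\alpha|$ is odd, and has dimension $\binom{(a-|\alpha|)/2+d-1}{d-1}$ if $|\alpha|$ is even. Let $\mathbb E$ be the orthogonal sum of copies of $\cH_m^0$, one for each $\alpha$ with $|\alpha|$ even. Then $0\le D_n-\dim\mathbb E\lesssim D_n/n$.

\emph{2.~step (elements of the ideal):} For $f\in\cH_m^0$ define $u_f\in P_0^p$ by $u_f\circ\Phi=z^2f$. Where $z\ne0$, the inverse of the differential of $\Phi$ has norm $O(1/|z|)$. Hence $|\nabla u_f|\circ\Phi\lesssim|f|+|\nabla f|$, and by interpolation
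\[
\|u_f\|_{\tH^s(\hK)}\lesssim p^s\|f\|_{L^2(S)}.
\]
For $f$ in an orthonormal basis of $\cH_m^0$, choose $v_f$ for $u_f$ as in the hypothesis, and extend linearly. For even $|\alpha|$ let $g_\alpha:=z^2x^\alpha x_0^{2d+2-|\alpha|}$, a monomial of degree $4d+4$ and parity $\alpha$. Define $F_0:\mathbb E\to\cJ\cap\cP_n$ on the copy with index $\alpha$ by
\[
F_0f:=g_\alpha\,(\lambda u_f-v_f)\circ\Phi=g_\alpha x_0^2z^2f-g_\alpha\,(v_f\circ\Phi).
\]
Since $|g_\alpha|^2+|\nabla g_\alpha|^2\lesssim|z|$, the map $v\mapsto g_\alpha(v\circ\Phi)$ is bounded from $L^2(\hK)$ to $L^2(S)$ and from $H^1(\hK)$ to $H^1(S)$. By interpolation,
\[
\|\Pi_{n/2}(g_\alpha(v\circ\Phi))\|_{L^2(S)}\lesssim p^{-s}\|v\|_{H^s(\hK)}.
\]
Summing over the basis yields $\|\Pi_{n/2}F_0\|_2\lesssim(1+\Lambda)D_n^{1/2}$.

\emph{3.~step (the leading block):} The polynomial $g_\alpha(v_f\circ\Phi)$ has degree less than $n$. So $M:=E_nF_0$ maps the copy with index $\alpha$ into $\cH_n^\alpha$ by $f\mapsto E_n(g_\alpha x_0^2z^2f)$. In particular $\|M\|\le1$. On each copy, $M$ is the restriction of a product of $n-m=6d+8$ operators $E_{a+1}x_iE_a:\cH_a\to\cH_{a+1}$.

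Separate variables around the axis $x_i$. By the three-term recurrence of the Gegenbauer polynomials, the squared singular values of such a factor are
\[
\frac{(a-k+1)(a+k+d-1)}{(2a+d-1)(2a+d+1)},\qquad k=0,\dots,a,
\]
each with multiplicity $O(n^{d-2})$. Thus each factor has $O(\tau^2D_n)$ singular values below $\tau$, for every $\tau>0$. Adding codimensions, we see that $M$ has $O(\tau^2D_n)$ singular values below $\tau^{6d+8}$. Hence $M$ is injective, and its singular values $\sigma_k$ satisfy $\sum_k\log(1/\sigma_k)\lesssim D_n$.

Write $M=(MM^*)^{1/2}U$ with an isometry $U:\mathbb E\to\cH_n$, and set $F:=F_0U^*E_n$. Then $F_{nn}=(MM^*)^{1/2}$. Its null space has dimension $O(D_n/n)$, so
\[
\log\gm(F_{nn}+\varepsilon'E_n)\ge-C-Cn^{-1}\log n\ge-C'.
\]
Theorem~\ref{thm:sphere} gives $1+\Lambda\gtrsim G_d(1/\varepsilon')$. For small $\varepsilon_0$ this is the claim.
\end{proof}

\subsection{Lagrange interpolation}

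\begin{theorem}\label{thm:lagrange}
Let $d\ge2$ and $s\in[0,1]$. There are $c>0$ and $p_0$, depending only on $d$ and $s$, such that for all $p\ge p_0$ and every subset of $\mathbb R^d$ that is unisolvent for $P^p$,
\[
\Lambda_s(I_p)\ge c\,(\log p)^\gamma\quad\text{if }d=2,\qquad\Lambda_s(I_p)\ge c\,(\log\log p)^{1/8}\quad\text{if }d\ge3 .
\]
The exponent $\gamma>0$ is absolute.
\end{theorem}

\begin{proof}
The ideal $\cI$ of polynomials vanishing at the nodes satisfies $\cI\cap P^p=\{0\}$. Apply Theorem~\ref{thm:ideal} with $\varepsilon=1/p$ and $v=I_p(\lambda u)$.
\end{proof}

The same proof covers every projection onto $P^p$ whose null space is an ideal, and in particular Hermite interpolation. Dropping a small proportion of the interpolation conditions does not restore stability either.

\begin{corollary}\label{cor:density}
Let $d\ge2$, $s\in[0,1]$, and $1/p\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ from Theorem~\ref{thm:ideal}. Let $T$ be a linear projection of $P^{p+1}$ onto $P^p$, and suppose that
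\[
\mathcal Z:=\{x\in\mathbb R^d:(Tu)(x)=u(x)\text{ for all }u\in P^{p+1}\}
\]
has at least $(1-\varepsilon)\dim P^p$ elements. Then the $H^s(\hK)$-norm of $T$ is at least $cG_d(1/\varepsilon)$, where $c>0$ depends only on $d$ and $s$.
\end{corollary}

\begin{proof}
Let $\cI$ be the ideal of $\mathcal Z$. Then $P^{p+1}\subset P^p+\cI$, and by induction on the degree every polynomial lies in $P^p+\cI$. Hence $\#\mathcal Z=\dim P^p-\dim(\cI\cap P^p)$. Apply Theorem~\ref{thm:ideal} with $v=T(\lambda u)$.
\end{proof}

For the node sets used with conforming tetrahedral elements, the two-dimensional rate carries over in $H^1$.

\begin{corollary}\label{cor:tetrahedron}
Let $d=3$ and let the nodes be unisolvent for $P^p$. Suppose that the nodes on one face are unisolvent for the polynomials of degree $p$ on that face, and that $\lambda$ belongs to a vertex of that face. Then, for large $p$,
\[
\sup_{0\ne U\in P^p}\frac{\|I_p(\lambda U)\|_{H^1(\hK)}}{\|U\|_{H^1(\hK)}}\gtrsim(\log p)^\gamma .
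\]
\end{corollary}

\begin{proof}
By \cite{MS}, a polynomial $u$ of degree $p$ on the face that vanishes on its boundary has an extension $U\in P^p$ with $\|U\|_{H^1(\hK)}\lesssim\|u\|_{\tH^{1/2}}$. The trace of $I_p(\lambda U)$ is the interpolant of $\lambda u$ on the face. Use the trace theorem and Theorem~\ref{thm:lagrange} with $d=2$ and $s=1/2$.
\end{proof}

\subsection{The nodal Schwarz splitting}
Let $\Gamma$ be a plane polygon or an open or closed polyhedral surface as in \cite{FMPR}, with a fixed regular triangulation $\cT$. Define $\tH^s(\Gamma)$ by interpolation between $L^2(\Gamma)$ and the $H^1$-functions that vanish on $\partial\Gamma$. For $s=1/2$ this is the energy space of the hypersingular operator. Let $\widetilde S^p(\cT)$ be the space of continuous piecewise polynomials of degree $p$ that vanish on $\partial\Gamma$, and let $\varphi_{\boldsymbol z}$ be the hat functions of all vertices $\boldsymbol z$.

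On each triangle choose unisolvent nodes such that elementwise interpolation $I_p$ maps $\widetilde S^{p+1}(\cT)$ into $\widetilde S^p(\cT)$. The splitting of \cite{Pav,Heu} then reads
\begin{equation}\label{eq:splitting}
u=u_1+\sum_{\boldsymbol z}u_{\boldsymbol z},\qquad u_1\in\widetilde S^1(\cT),\qquad u_{\boldsymbol z}:=I_p\big(\varphi_{\boldsymbol z}(u-u_1)\big).
\end{equation}

\begin{corollary}\label{cor:schwarz}
Let $s\in[0,1]$. Suppose that for every $u\in\widetilde S^p(\cT)$ one can choose $u_1$ in \eqref{eq:splitting} such that
\[
\|u_1\|_{\tH^s(\Gamma)}^2+\sum_{\boldsymbol z}\|u_{\boldsymbol z}\|_{\tH^s(\Gamma)}^2\le C_0\|u\|_{\tH^s(\Gamma)}^2 .
\]
Then $C_0\ge c(\log p)^{2\gamma}$ for $p\ge p_0$, where $c>0$ and $p_0$ depend only on $\Gamma$, $\cT$, and $s$.
\end{corollary}

\begin{proof}
Identify one triangle of $\cT$ affinely with $\hK$, and let $\boldsymbol z$ be the vertex with $\varphi_{\boldsymbol z}|_{\hK}=\lambda$. Extend $u\in P_0^p$ by zero. For $p\ge2$ we have $I_p(\lambda u)=u_{\boldsymbol z}+\lambda u_1$ on $\hK$. By interpolation, extension by zero $\tH^s(\hK)\to\tH^s(\Gamma)$, restriction $\tH^s(\Gamma)\to H^s(\hK)$, and multiplication by $\lambda$ on $H^s(\hK)$ are bounded. Hence $\Lambda_s(I_p)\le C\sqrt{C_0}$, and Theorem~\ref{thm:lagrange} applies.
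\end{proof}

\begin{remark}
Corollary~\ref{cor:schwarz} concerns the splitting \eqref{eq:splitting} and not the preconditioner. The vertex patch preconditioner is optimal on shape regular triangulations \cite{SMPZ,FMPR,KMR}. The corollary shows that the stable decomposition behind this optimality cannot be realized by \eqref{eq:splitting}, whatever the nodes.
\end{remark}

\end{document}
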